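# The detection boundary for nonparametric significance tests given estimated functional principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional covariate is routinely replaced by its first $d$ functional principal component (FPC) scores, and a significance test can check whether this loses information about the mean response. In practice neither the eigenfunctions nor the scores are observed. We determine, up to constants, the minimax separation rate of this problem in a Gaussian-kernel dependence measure, when each of $n$ curves is measured at $p$ uniformly random points with centered errors of unknown distribution. We assume curves in a Sobolev ball of order above $1/2$, an eigengap, a regular score distribution and bounded conditional moments. The regressions of the response and of the kernel feature on the scores have Hölder orders $\alpha\ge0$ and $\beta\ge1$, with $\beta+\max(\alpha,1)>d/2$. For large enough class constants, the rate is
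$$n^{-1/2}+n^{-\frac{\alpha+\beta}{2(1+\beta)}}+\min\{p,\sqrt{p\log n}\}^{-(\alpha+\beta)}.$$
Hence, in this model, uniform root-$n$ detection is possible if and only if $\alpha\ge1$ and $p\gtrsim n^{1/(\alpha+\beta)}/\log n$. When $\alpha,\beta>1$ and $p$ is of larger order than this threshold, we also obtain the limit law of the statistic and, if this law is nondegenerate, an asymptotically exact test.

## 1. Introduction

Nonparametric regression on an entire curve converges very slowly, so most analyses first summarize the curve by a few FPC scores. These are chosen without looking at the response, and it is natural to ask whether they suffice.

Let $Z$ be a random element of $L^2(0,1)$ whose covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_1,\phi_2,\dots$. Let $X=(\langle Z,\phi_k\rangle)_{k\le d}$ and let $Y$ take values in a separable Hilbert space $\mathcal Y$. With $g(Z)=\mathbb E[Y|Z]$ and $m(X)=\mathbb E[Y|X]$, we consider
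$$\mathcal H_0:\ g(Z)=m(X)\ \text{a.s.}\qquad\text{vs.}\qquad\mathcal H_1:\ \mathbb P(g(Z)\ne m(X))>0.\tag{1.1}$$
For each of $n$ independent subjects we observe $Y_i$ and $p$ noisy values $U_{ij}$ of $Z_i$ at points $T_{ij}$.

Significance tests with observed vector covariates go back to Fan and Li (1996) and Delgado and González-Manteiga (2001). Diz-Castro, Febrero-Bande and González-Manteiga (2025) allow the response and the tested covariate to be functional. They build on the kernel-based conditional mean dependence measure (KCMD) of Lai, Zhang and Wang (2021) and detect $n^{-1/2}$ alternatives. Their data analysis tests (1.1), but their theory requires an observed $X$, and they leave estimated scores as an open problem. Lundborg, Shah and Peters (2022) and Tang and Li (2026) give related tests of conditional independence for functional data.

Several other lines of work bear on the problem. For observed $X$, the root-$n$ threshold for an expected conditional covariance lies where the smoothness orders of the two regressions sum to $d/2$ (Robins et al., 2009; Newey and Robins, 2018). Hahn and Ridder (2013) compute the first-order effect of generated regressors, and Dong and Taylor (2022) test significance under classical measurement error by deconvolution. Sampling thresholds separating sparse from dense functional data are known for means, covariances, eigenfunctions and linear regression (Hall, Müller and Wang, 2006; Cai and Yuan, 2011; Zhang and Wang, 2016; Zhou, Yao and Zhang, 2023; Holzmann and Wilk, 2026). We know of no lower bound or sampling threshold for (1.1).

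Our main result is the minimax rate displayed in the abstract, under the conditions of Section 3.1. Beyond the parametric term, it shows two separate costs.

- **Unknown eigenfunctions.** If the eigenspace is known, a smooth kernel regression can compensate for a rough $m$. If it is estimated, no finite $\beta$ restores the rate $n^{-1/2}$ when $\alpha<1$, even with perfectly observed curves.
- **Unobserved scores.** A score computed from $p$ points has error variance of order $1/p$, which might suggest that $p\gtrsim\sqrt n$ is needed. The true threshold is $n^{1/(\alpha+\beta)}/\log n$. Unlike the threshold for mean estimation, it does not improve with the smoothness of the curves.

The estimator combines the Poisson estimator of an exponential (see Beskos et al., 2006), averaged stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013) and the double cross-fitting of Newey and Robins (2018). The resolutions $1/p$ and $1/\sqrt{p\log n}$ appeared earlier for binomial mixtures (Tian, Kong and Valiant, 2017; Vinayak et al., 2019), and one of our lower bounds uses moment matching as those papers do.

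Section 2 constructs the estimator, Section 3 contains the main results and Section 4 calibrates the test. Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Theoretical background

### 2.1. The dependence measure

Let $\mu$ be a centered Gaussian measure on $L^2(0,1)$ with full support, such as Wiener measure. We use the Gaussian kernel and feature map
$$c(z,z')=\int\cos\langle v,z-z'\rangle\,\mu(dv),\qquad\Phi(z)(v)=\cos\langle v,z\rangle+\sin\langle v,z\rangle,$$
so that $\langle\Phi(z),\Phi(z')\rangle_{L^2(\mu)}=c(z,z')$. With $b(X)=\mathbb E[\Phi(Z)|X]$, define
$$\Theta=\mathbb E[(Y-m(X))\otimes\Phi(Z)]=\mathbb E[(Y-m(X))\otimes(\Phi(Z)-b(X))].$$
Then $\|\Theta\|^2$ is the KCMD of $Y-m(X)$ given $Z$.

For integrable $Q(Z)$,
$$\mathbb E[Q(Z)\otimes\Phi(Z)]=0\quad\Longrightarrow\quad Q(Z)=0\ \text{a.s.}\tag{2.1}$$
Indeed, symmetry of $\mu$ gives $\mathbb E[Q(Z)e^{\mathrm i\langle v,Z\rangle}]=0$ for $\mu$-almost all $v$, and continuity extends this to all $v$. Thus $\mathcal H_0$ is equivalent to $\Theta=0$.

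### 2.2. Evaluating functions at unobserved scores

Divide the measurements of one curve into three blocks of size $q=\lfloor p/3\rfloor$. For each block, draw an independent Poisson variable $M$ with mean $q/4$ and set
$$\Psi(v)=\mathbb 1_{\{M\le q\}}\prod_{j=1}^M\Big(1+\frac{4\mathrm i}{q}U_jv(T_j)\Big),$$
using a jointly measurable version of $(v,t)\mapsto v(t)$. Without the indicator, this is conditionally unbiased for $e^{\mathrm i\langle v,Z\rangle}$, whatever the law of the centered errors. Denote the three copies by $\Psi,\Psi',\Psi''$. We estimate $\Phi(Z)$ by $\tilde\Phi=\operatorname{Re}\Psi''+\operatorname{Im}\Psi''$.

Let $L$ be the bound on the curves in Section 3.1. Given $h$ and $s$, let $\mathbb V$ be the space of real trigonometric polynomials
$$\psi(x)=\sum_{\omega\in\frac{\pi}{L+1}\mathbb Z^d,\ |\omega|\le1/h}\psi_\omega e^{\mathrm i\omega^\top x},\qquad\|\psi\|_{\mathbb V}^2=h^{2s}\sum_\omega(1+|\omega|^2)^s|\psi_\omega|^2.$$
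For orthonormal estimates $\hat\phi_1,\dots,\hat\phi_d$, our substitute for $\psi(X)$ is
$$\ell(\psi)=\sum_\omega\psi_\omega\Psi\Big(\sum_k\omega_k\hat\phi_k\Big)=\langle\psi,\kappa\rangle_{\mathbb V}.$$
The last equality defines $\kappa\in\mathbb V$. Define $\ell'$ and $\kappa'$ likewise from $\Psi'$. These maps act coordinatewise on polynomials with values in a Hilbert space.

### 2.3. A corrected KCMD estimator

Let $e_1=1$ and $e_j=\sqrt2\cos((j-1)\pi\,\cdot)$ for $j\ge2$, and write $\|z\|_r^2=\sum_jj^{2r}\langle z,e_j\rangle^2$. Discarding at most three subjects, form folds $I_1,\dots,I_4$ of equal size $N$.

1. Put $J=\lceil n^{1/(2r+1)}\rceil$. For $i\in I_1$, average $U_{ij}\sum_{k\le J}e_k(T_{ij})e_k$ over the first and over the second block, obtaining $\tilde Z_i$ and $\tilde Z_i'$. Let $\hat\Sigma$ be their symmetrized sample cross-covariance, with leading eigenfunctions $\hat\phi_1,\dots,\hat\phi_d$.
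2. Run through $I_2$ with $V_t=Y_t$, starting from $\hat f_0=0$:
$$\hat f_t=\hat f_{t-1}+\frac1N\Big[\big(V_t-\ell_t'(\hat f_{t-1})\big)\otimes\kappa_t-\hat f_{t-1}\Big].\tag{2.2}$$
Set $\hat m=N^{-1}\sum_{t=0}^{N-1}\hat f_t$.
3. Obtain $\hat b$ in the same way from $I_3$, with $V_t=\tilde\Phi_t$.
4. Compute
$$\hat\Theta_1=\frac1N\sum_{i\in I_4}\big(Y_i-\ell_i(\hat m)\big)\otimes\big(\tilde\Phi_i-\ell_i'(\hat b)\big).$$

The estimator $\hat\Theta$ averages $\hat\Theta_1$ over the four cyclic rotations of the folds.

## 3. Asymptotic behavior of the KCMD estimator

### 3.1. Assumptions

Fix $d\ge1$, $r>1/2$, $L\ge1$, $\alpha\ge0$ and $\beta\ge1$ such that
$$s^*=\beta+\max(\alpha,1)>d/2.$$
For $a>0$, $C^a$ consists of the functions with bounded derivatives up to order $\lceil a\rceil-1$, the last being Hölder of order $a-\lceil a\rceil+1$. The class $C^0$ consists of the bounded measurable functions. The model $\mathcal P$ contains all distributions satisfying the following conditions.

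- **(T1)** Given $Z$, the pairs $(T_j,U_j)$ are i.i.d. and independent of $Y$, and $T_j$ is uniform on $[0,1]$. Moreover, $\mathbb E[U_j|T_j,Z]=Z(T_j)$ and $\mathbb E[U_j^4|T_j,Z]\le L^4$.
- **(T2)** $\|Z\|_r\le L$ a.s. and $\lambda_d-\lambda_{d+1}\ge1/L$.
- **(T3)** $X$ has a density bounded by $L$. Its support is convex and contains a ball of radius $1/L$. For $x$ in the support and $t>0$, $\mathbb P(|X-x|\le2t)\le L\,\mathbb P(|X-x|\le t)$.
- **(T4)** $\mathbb E[\|Y\|^2|Z]\le L^2$, and $m$ and $b$ have versions on $\mathbb R^d$ with $\|m\|_{C^\alpha}\le L$ and $\|b\|_{C^\beta}\le L$.

Condition (T1) lets the error law depend on the curve, as it does for binary or count measurements. Condition (T3) asks for no smoothness of the density. It holds, for example, when the density is bounded above and below on a convex body, which need not be known.

The tuning parameters are chosen as follows.

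- **(A1)** $\max(\alpha,\beta,d/2)<s<s^*$.
- **(A2)** $h=\max\{\iota_nn^{-1/(2s^*)},\,K(p\log n)^{-1/2},\,K/p\}$, with $\iota_n\in\{1,1/\log n\}$. If $p<p_0$ or $h>1$, we set $\hat\Theta=0$. Here $K$ and $p_0$ are sufficiently large constants.

### 3.2. The detection boundary

Write
$$\rho^{\rm eig}_n=n^{-\frac{\alpha+\beta}{2(1+\beta)}},\qquad\rho^{\rm obs}_{n,p}=\min\{p,\sqrt{p\log n}\}^{-(\alpha+\beta)},\qquad\rho_{n,p}=n^{-1/2}+\rho^{\rm eig}_n+\rho^{\rm obs}_{n,p}.$$

**Theorem 1.** *Assume (A1)–(A2) with $\iota_n=1$.*

1. *For every $\epsilon>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $p\ge1$,*
$$\sup_{P\in\mathcal P}\mathbb P_P\big(\|\hat\Theta-\Theta(P)\|>C\rho_{n,p}\big)\le\epsilon.$$
2. *Suppose that the span of $\phi_1,\dots,\phi_d$ is known, $\alpha>0$ and $\alpha+\beta>d/2$. Use an orthonormal basis of that span in step 1, and replace $s^*$ by $\alpha+\beta$. Then (1) holds with $n^{-1/2}+\rho^{\rm obs}_{n,p}$ in place of $\rho_{n,p}$.*

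Call $\rho$ *undetectable* if there are $P_0,P_1\in\mathcal P$ with $\Theta(P_0)=0$ and $\|\Theta(P_1)\|\ge\rho$ under which the laws of the whole sample are within total variation distance $1/4$.

**Theorem 2.** *There are $L_0,n_0$ and $c_0>0$ such that, for $L\ge L_0$, $n\ge n_0$ and $p\ge1$:*

1. *$c_0n^{-1/2}$ is undetectable, even with a known eigenspace and fully observed curves.*
2. *$c_0\rho^{\rm obs}_{n,p}$ is undetectable, even with a known eigenspace. If $p\ge\log n$, the errors can be taken standard Gaussian.*
3. *$c_0\rho^{\rm eig}_n$ is undetectable, even with fully observed curves.*

*In all three cases the curves lie in the span of $e_1,\dots,e_{d+1}$.*

Let $\rho^*_{n,p}$ be the infimum of those $\rho$ for which some test, possibly randomized, has the following property: its worst type I error over $\{P\in\mathcal P:\Theta=0\}$ and its worst type II error over $\{P\in\mathcal P:\|\Theta\|\ge\rho\}$ sum to at most $1/2$. Rejecting when $\|\hat\Theta\|>C\rho_{n,p}$ gives the upper bound below, and Theorem 2 gives the lower bound.

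**Corollary 1.** *For $L\ge L_0$ and large $n$, $\rho^*_{n,p}\asymp\rho_{n,p}$ uniformly in $p\ge1$. In particular, for $p=p_n$:*

1. *$\rho^*_{n,p}\to0$ if and only if $p\to\infty$.*
2. *$\rho^*_{n,p}=O(n^{-1/2})$ if and only if $\alpha\ge1$ and $p\gtrsim n^{1/(\alpha+\beta)}/\log n$.*

For example, with four scores and $\alpha=\beta=3$, order $n^{1/6}/\log n$ measurements per curve are necessary and sufficient for root-$n$ detection. With one score, $\alpha=1/2$, $\beta=1$ and arbitrarily dense sampling, not knowing the eigenfunction changes the rate from $n^{-1/2}$ to $n^{-3/8}$.

### 3.3. Null hypothesis and local alternatives

Let $\Pi$ be the projection onto $\operatorname{span}(\phi_1,\dots,\phi_d)$. Put $R_k=(\lambda_k-\Sigma)^{-1}(I-\Pi)$, with the inverse taken on the range of $I-\Pi$. With $z^c=z-\mathbb EZ$, define
$$F(z)=-\sum_{k=1}^d\langle z^c,\phi_k\rangle\,\mathbb E\big[\langle R_kZ,z^c\rangle\,\partial_km(X)\otimes(\Phi(Z)-b(X))\big].$$

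**Theorem 3.** *Assume (A1)–(A2) with $\iota_n=1/\log n$. Let $\alpha,\beta>1$, $n\to\infty$ and $p\log n/n^{1/(\alpha+\beta)}\to\infty$. Along any sequence in $\mathcal P$ with $\mathbb E\|g(Z)-m(X)\|^2\to0$,*
$$\hat\Theta=\frac1n\sum_{i=1}^n\big[(Y_i-m(X_i))\otimes(\Phi(Z_i)-b(X_i))+F(Z_i)\big]+o_{\mathbb P}(n^{-1/2}).\tag{3.1}$$
*In particular, suppose that*
$$Y=m(X)+n^{-1/2}\tilde g(Z)+\mathcal E,\tag{3.2}$$
*where $m$, $\tilde g$ and the law of $(Z,\mathcal E)$ are fixed, $\mathbb E[\mathcal E|Z]=0$ and $\mathbb E[\tilde g(Z)|X]=0$. Then*
$$\sqrt n\,\hat\Theta\xrightarrow{\mathcal D}\mathbb E[\tilde g(Z)\otimes\Phi(Z)]+\mathcal N_0+\mathcal N_1.$$
*Here $\mathcal N_0$ and $\mathcal N_1$ are independent centered Gaussian elements with the covariance operators of $\mathcal E\otimes(\Phi(Z)-b(X))$ and $F(Z)$, respectively.*

**Remark 1.** The measurement errors leave no trace in the limit, but the estimated eigenfunctions contribute $\mathcal N_1$. This term cannot be ignored. Take the curves (S.8) below with independent coordinates, and $Y=X_1+\mathcal E$. Then $F(Z)\ne0$ by (2.1), while $\mathcal N_0$ vanishes as $\operatorname{Var}\mathcal E\to0$. Comparing $n\|\hat\Theta\|^2$ with a quantile of the known-score limit $\|\mathcal N_0\|^2$ therefore gives asymptotic sizes arbitrarily close to one.

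## 4. Subsampling calibration

Subsampling (Politis and Romano, 1994) avoids estimating $F$. Fix a level $\alpha_0\in(0,1)$.

1. Split the subjects into $\lfloor n/n'\rfloor$ disjoint groups of size $n'=\lfloor\sqrt n\rfloor$.
2. Apply all of Section 2.3 within each group, with $n'$ in place of $n$, obtaining $\hat\Theta^{(1)},\hat\Theta^{(2)},\dots$.
3. Reject $\mathcal H_0$ if $n\|\hat\Theta\|^2$ exceeds the empirical $(1-\alpha_0)$-quantile of the values $n'\|\hat\Theta^{(k)}\|^2$.

**Theorem 4.** *Let $\alpha,\beta,p$ and the tuning be as in Theorem 3, and let all distributions belong to $\mathcal P$. In (1) and (2), assume that $\mathcal N=\mathcal N_0+\mathcal N_1$ is not a.s. zero, and let $Q_0$ be the $(1-\alpha_0)$-quantile of $\|\mathcal N\|^2$. The rejection probability converges to:*

1. *$\alpha_0$ under a fixed null distribution;*
2. *$\mathbb P(\|\mathbb E[\tilde g(Z)\otimes\Phi(Z)]+\mathcal N\|^2>Q_0)$ under (3.2), which exceeds $\alpha_0$ unless $\tilde g(Z)=0$ a.s.;*
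3. *$1$ under a fixed alternative.*

## 5. Conclusions and further research

Within the model (T1)–(T4), Corollary 1 settles when root-$n$ significance testing survives the estimation of FPC scores. The regression function must be Lipschitz, and the number of measurements per curve must reach $n^{1/(\alpha+\beta)}/\log n$.

Several restrictions remain. The curves are bounded, which excludes Gaussian processes, and the sampling points are random rather than a common grid. The kernel has a trace-class bandwidth operator, so the isotropic Gaussian kernel on $L^2$ is not covered. The tuning uses the class parameters, and $d$ is fixed. Removing these restrictions and studying finite-sample performance are natural next steps.

---

# Supplementary material

## S1. Notation and technical lemmas

Constants $C$ do not depend on $n$, $p$ or $P\in\mathcal P$, and stochastic orders are uniform in $p$ and $P$. Derivative tensors $\nabla^j\psi$ carry the Hilbert–Schmidt norm, and $\bar a=\min(a,1)$. Quadratic inequalities for scalar polynomials extend to Hilbert-valued ones by summing over coordinates. In Sections S1 and S2 we take $n$ large, $p\ge p_0$ and $h\le1$.

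**Lemma 1.** *There is an orthonormal basis $\check\phi_1,\dots,\check\phi_d$ of $\operatorname{span}(\hat\phi_1,\dots,\hat\phi_d)$ such that*
$$\sup_{\|z\|_r\le L}\Big|\langle z,\check\phi_k-\phi_k\rangle-\frac1N\sum_{i\in I_1}\langle R_kz,Z_i^c\rangle\langle Z_i^c,\phi_k\rangle\Big|=O_{\mathbb P}((np)^{-1/2})+o_{\mathbb P}(n^{-1/2}).$$
*In particular, $\sup_{\|z\|_r\le L}|\langle z,\check\phi_k-\phi_k\rangle|=O_{\mathbb P}(n^{-1/2})$.*

**Proof.** Let $P_J$ project onto $\operatorname{span}(e_1,\dots,e_J)$ and put $\Delta=\hat\Sigma-\Sigma$. Given $Z$, the variables $\tilde Z,\tilde Z'$ are independent with mean $P_JZ$. By (T1), their coordinates have conditional variances at most $C/p$, and
$$\mathbb E[\langle\tilde Z,v\rangle^2|Z]\le L^2\|v\|^2,\qquad\mathbb E[\|\tilde Z\|^4|Z]\le CJ^2.$$

For independent centered $J\times J$ matrices $S_i$, Tropp (2016) gives, in operator norm,
$$\mathbb E\Big\|\sum S_i\Big\|^2\le C\log(2J)\max\Big\{\Big\|\sum\mathbb ES_iS_i^\top\Big\|,\Big\|\sum\mathbb ES_i^\top S_i\Big\|\Big\}+C\log^2(2J)\,\mathbb E\max_i\|S_i\|^2.$$
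Apply this to the centered versions of $\tilde Z_i\otimes\tilde Z_i'/N$. The first maximum is at most $CJ/N$, and $\mathbb E\max\|S_i\|^2\le(N\mathbb E\|S_1\|^4)^{1/2}\le CJ^2N^{-3/2}$. The sample means have errors $O_{\mathbb P}(\sqrt{J/N})$, and $\|\Sigma-P_J\Sigma P_J\|\le CJ^{-r}$. Since $r>1/2$,
$$\|\Delta\|^2=o_{\mathbb P}(n^{-1/2}).\tag{S.1}$$

Next let $|B|_*=\sup_{\|u\|_r,\|v\|_r\le1}|\langle u,Bv\rangle|$, so that $|B|_*^2\le\sum_{j,k}(jk)^{-2r}B_{jk}^2$. Let $\Sigma_N$ be the sample covariance of the unobserved curves in $I_1$. Each entry of $\hat\Sigma-P_J\Sigma_NP_J$ has mean square at most $C/(np)$. Also $|\Sigma_N-P_J\Sigma_NP_J|_*\le CJ^{-2r}$, because $|\langle z,(I-P_J)u\rangle|\le J^{-2r}\|z\|_r\|u\|_r$. Therefore
$$\Big|\hat\Sigma-\frac1N\sum_{i\in I_1}Z_i^c\otimes Z_i^c\Big|_*=O_{\mathbb P}((np)^{-1/2})+o_{\mathbb P}(n^{-1/2}).\tag{S.2}$$

Let $\hat\Pi$ be the estimated eigenprojection. Expanding the resolvent on a contour at distance $1/(2L)$ from $[\lambda_d,\lambda_1]$ gives
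$$\hat\Pi\phi_k=\phi_k+R_k\Delta\phi_k+O(\|\Delta\|^2).$$
These vectors have Gram matrix $I+O(\|\Delta\|^2)$, so their symmetric orthonormalization $\check\phi_k$ has the same expansion.

By (T2), $\|\Sigma v\|_r\le C\|v\|$. The identities $\lambda_k\phi_k=\Sigma\phi_k$ and $\lambda_kR_k=I-\Pi+\Sigma R_k$ then give $\|\phi_k\|_r\le C$ and $\|R_kz\|_r\le C\|z\|_r$. The first claim follows from (S.1), (S.2) and $\langle R_kz,\Sigma\phi_k\rangle=0$. The second follows because $\|N^{-1}\sum Z_i^c\otimes Z_i^c-\Sigma\|=O_{\mathbb P}(n^{-1/2})$. ∎

From now on we condition on $I_1$ and write $\hat X=(\langle Z,\hat\phi_k\rangle)_{k\le d}$. Conditions (T3)–(T4) are invariant under orthogonal transformations of $X$. After such a transformation, Lemma 1 lets us assume
$$|\hat X-X|\le\delta:=K_0n^{-1/2}\le h\quad\text{a.s.},$$
on an event whose probability is arbitrarily close to one for large $K_0$ and $n$. If the eigenspace is known, we take $\delta=0$.

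**Lemma 2.** *Put $[\psi]^2=\mathbb E\psi(X)^2+\|\psi\|_{\mathbb V}^2$. For $\psi\in\mathbb V$ and $j\ge0$, with $C$ independent of $j$,*
$$\mathbb E\sup_{|u|\le h}\|\nabla^j\psi(X+u)\|^2\le Ch^{-2j}[\psi]^2.$$

**Proof.** For $j\ge s$, the density bound, Parseval's identity and $|h\omega|\le1$ give $\mathbb E\|\nabla^j\psi(X)\|^2\le Ch^{-2j}\|\psi\|_{\mathbb V}^2$. Since
$$\sup_{|u|\le h}\|\nabla^j\psi(X+u)\|\le\sum_{k\ge0}\frac{h^k}{k!}\|\nabla^{j+k}\psi(X)\|,\tag{S.3}$$
Minkowski's inequality proves the claim for these $j$.

Let $l=\lceil s\rceil$, let $x$ be in the support, and let $B_x$ be the ball of radius $h$ about $x$. By convexity, the part of the support inside $B_x$ contains a ball of radius $h/C$. Consider a polynomial $Q$ of degree below $l$ with $\sum_{j<l}h^{2j}\|\nabla^jQ(x)\|^2=1$. By rescaling and equivalence of norms, $|Q|\ge1/C$ on a sub-ball whose radius is still comparable to $h$. By the doubling condition in (T3), that sub-ball has probability at least $P_X(B_x)/C$. Applying this to the Taylor polynomial of $\psi$ at $x$ gives
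$$\sum_{j<l}h^{2j}\|\nabla^j\psi(x)\|^2\le\frac C{P_X(B_x)}\int_{B_x}\psi^2dP_X+Ch^{2l}\sup_{B_x}\|\nabla^l\psi\|^2.$$

Now integrate with respect to $P_X(dx)$. If $|x-y|\le h$, then $P_X(B_y)\le LP_X(B_x)$, so by Fubini's theorem the first term contributes at most $C\mathbb E\psi(X)^2$. The second was bounded above. Another application of (S.3) completes the proof. ∎

Let $(V,f,a)$ stand for either $(Y,m,\alpha)$ or $(\tilde\Phi,b,\beta)$. Multiply $f$ by a smooth cutoff equal to one on $|x|\le L+1/2$ and supported in $|x|<L+1$, and extend it periodically. Convolve at scale $h$ with a Schwartz kernel whose Fourier transform is even, equals one near zero and is supported in the unit ball. The resulting polynomial $f_h$ satisfies
$$\sup_{|x|\le L}\|f_h(x)-f(x)\|+\|f_h\|_{\mathbb V}\le Ch^a,\qquad\sup_x\|\nabla^jf_h(x)\|\le Cd^{j/2}h^{\bar a-j}\quad(j\ge1).\tag{S.4}$$
The approximation bound and the case $j=1$ are the usual convolution estimates, and larger $j$ follow from Bernstein's inequality. For the $\mathbb V$-norm, telescope over $t=h,2h,4h,\dots$, using $\|f_t-f_{2t}\|_{\mathbb V}\le C(h/t)^st^a$ and $s>a$.

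Write $\bar\ell(\psi)=\mathbb E[\ell(\psi)|Z]$, and define the self-adjoint operator $A\succeq I$ on $\mathbb V$ by
$$\|\psi\|_A^2=\langle A\psi,\psi\rangle_{\mathbb V}=\|\psi\|_{\mathbb V}^2+\mathbb E\bar\ell(\psi)^2.$$
Define $\|\cdot\|_{A^{-1}}$ analogously. For a large constant $C_1$, independent of $K$ and $K_0$, set
$$G=C_1e^{C_1/(ph^2)},\quad\Lambda=Gh^{-2s},\quad\tau=G^{1/2}e^{-q/4},\quad\eta=\frac\delta h+\tau,\quad\epsilon_a=h^a+\eta.$$
By (A2), $1/(ph^2)\le K^{-2}\min(\log n,p)$. Since $s<s^*$, for any prescribed $\epsilon_0>0$ we can choose $K$ so that
$$G\le C_1n^{\epsilon_0},\qquad G^4\Lambda/N\to0,\qquad\tau\le Ce^{-p/20}.\tag{S.5}$$

**Lemma 3.** *For $\psi\in\mathbb V$:*

1. *$\mathbb E\ell(\psi)^2\le G\|\psi\|_A^2$ and $\mathbb E[\|\kappa\|_{\mathbb V}^2|Z]\le\Lambda$.*
2. *$\mathbb E(\bar\ell(\psi)-\psi(X))^2\le C\eta^2\|\psi\|_A^2$.*
3. *$\mathbb E[\|\ell(f_h)-f(X)\|^2|Z]\le Gh^{2\bar a}$ and $\|\bar\ell(f_h)-f_h(\hat X)\|\le C\tau$.*
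4. *$\mathbb E[\|\tilde\Phi-\Phi(Z)\|^2|Z]\le C/p$ and $\|\mathbb E[\tilde\Phi|Z]-\Phi(Z)\|\le C\tau$.*
5. *$\mathbb E[\|V-\ell'(f_h)\|^2|Z]\le G$.*

**Proof.** Extend each block to an infinite conditionally i.i.d. sequence, and let $\Psi^\infty,\ell^\infty$ omit the indicator. The Poisson generating function gives $\mathbb E[\Psi^\infty(v)|Z]=e^{\mathrm i\langle v,Z\rangle}$ and
$$\mathbb E[\Psi^\infty(v)\overline{\Psi^\infty(v')}|Z]=\exp\Big(\mathrm i\langle v-v',Z\rangle+\frac4q\mathbb E[U^2v(T)v'(T)|Z]\Big).\tag{S.6}$$
The matrix with entries $\mathbb E[U^2\hat\phi_k(T)\hat\phi_l(T)|Z]$ lies between $0$ and $L^2I$. Expanding the exponential of the last term in (S.6) yields
$$\mathbb E[\ell^\infty(\psi)|Z]=\psi(\hat X),\qquad\operatorname{Var}(\ell^\infty(\psi)|Z)\le\sum_{j\ge1}\frac{(4L^2/q)^j}{j!}\|\nabla^j\psi(\hat X)\|^2.\tag{S.7}$$
Chernoff's bound gives $\mathbb P(M>q)\le e^{-q/2}$. By the Cauchy–Schwarz inequality, truncation changes a conditional mean by at most $e^{-q/4}$ times the conditional root mean square.

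Lemma 2 and (S.7) now give the first bound in (1) with $[\psi]$ in place of $\|\psi\|_A$. Together with the mean value theorem, they give (2) in the same form. For large $n$ and $p_0$, $\eta$ is so small that this form of (2) implies $[\psi]\le2\|\psi\|_A$. Both bounds follow.

The bound on $\kappa$ follows from (S.6), $s>d/2$ and
$$\|\kappa\|_{\mathbb V}^2=h^{-2s}\sum_\omega(1+|\omega|^2)^{-s}\Big|\Psi\Big(\sum_k\omega_k\hat\phi_k\Big)\Big|^2.$$
For (3), insert (S.4) in (S.7) and use $\delta\le h$ and $e^{-q/2}\le Ch^2$. For (4), (S.6) bounds the untruncated variance by $2\int(e^{4L^2\|v\|^2/q}-1)\mu(dv)$. This is at most $C/p$ for $p\ge p_0$, by Fernique's theorem. Finally, the estimates just obtained and (T4) give (5) for large $C_1$. ∎

## S2. Proofs of Theorems 1 and 3

Multiplying the mean square errors of $\hat m$ and $\hat b$ would not give the sharp rate. We instead split each error into a part that is small in norm and a part that is small in every fixed direction.

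**Proposition 1.** *The averaged iterate of (2.2) equals $f_h+u+w$, where*
$$\mathbb E\|u\|_A^2\le C\epsilon_a^2,\qquad\mathbb E\|\langle w,\psi\rangle_{\mathbb V}\|^2\le\frac{4G^2}N\|\psi\|_{A^{-1}}^2\quad(\psi\in\mathbb V).$$

**Proof.** Put $\gamma=1/N$ and
$$A_te=e+\ell_t'(e)\otimes\kappa_t,\qquad\zeta_t=(V_t-\ell_t'(f_h))\otimes\kappa_t-f_h,\qquad\bar\zeta=\mathbb E\zeta_t.$$
Conditional independence of the blocks gives $\mathbb EA_t=A$, and Lemma 3(1) gives $A\preceq(1+\Lambda)I$. We have $\hat f_t-f_h=u_t+w_t$, where
$$u_t=(I-\gamma A_t)u_{t-1}+\gamma\bar\zeta,\quad u_0=-f_h,\qquad w_t=(I-\gamma A_t)w_{t-1}+\gamma(\zeta_t-\bar\zeta),\quad w_0=0.$$

*The drift.* Let $V^0$ be $g(Z)$ or $\Phi(Z)$, respectively, so that $\mathbb E[V^0|X]=f(X)$. Then
$$\begin{aligned}\langle\bar\zeta,\psi\rangle_{\mathbb V}={}&\mathbb E\big[(V^0-f(X))(\bar\ell(\psi)-\psi(X))\big]\\&+\mathbb E\big[(\mathbb E[V|Z]-V^0+f(X)-\bar\ell(f_h))\,\bar\ell(\psi)\big]-\langle f_h,\psi\rangle_{\mathbb V}.\end{aligned}$$
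In each coordinate, apply the Cauchy–Schwarz inequality and take the supremum over $\|\psi\|_A\le1$. Summing the squares and using Lemma 3 and (S.4) gives $\|\bar\zeta\|_{A^{-1}}\le C\epsilon_a$.

*The process $u_t$.* For fixed $e$, Lemma 3(1) gives
$$\mathbb E\|A_te-\bar\zeta\|_{\mathbb V}^2\le3(1+G\Lambda)\big(\|e\|_A^2+\|\bar\zeta\|_{A^{-1}}^2\big).$$
By (S.5) we may assume $3\gamma(1+G\Lambda)\le1/2$. Expanding the square and using $2\langle e,\bar\zeta\rangle_{\mathbb V}\le\|e\|_A^2+\|\bar\zeta\|_{A^{-1}}^2$, we obtain
$$\mathbb E\|u_t\|_{\mathbb V}^2\le\mathbb E\|u_{t-1}\|_{\mathbb V}^2-\frac\gamma2\mathbb E\|u_{t-1}\|_A^2+\frac{3\gamma}2\|\bar\zeta\|_{A^{-1}}^2.$$
Summing over $t$ and applying Jensen's inequality proves the bound for $u=N^{-1}\sum_{t<N}u_t$.

*The process $w_t$.* Write $w_t=(I-\gamma A)w_{t-1}+\gamma D_t$. The martingale difference $D_t$ is the conditionally centered version of $(V_t-\ell_t'(f_h)-\ell_t'(w_{t-1}))\otimes\kappa_t$. We claim that
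$$\mathbb E\|\langle D_t,\psi\rangle_{\mathbb V}\|^2\le4G^2\|\psi\|_A^2.$$
If this holds before time $t$, orthogonality of the increments gives
$$\mathbb E\|\langle w_{t-1},\psi\rangle_{\mathbb V}\|^2\le4G^2\gamma^2\sum_{j\ge0}\|(I-\gamma A)^j\psi\|_A^2\le4G^2\gamma\|\psi\|_{\mathbb V}^2.$$
Hence $\mathbb E[\|\ell_t'(w_{t-1})\|^2|Z_t]\le4G^2\gamma\Lambda\le G$. Given $Z_t$, $\kappa_t$ is independent of $(V_t,\ell_t',w_{t-1})$. Parts (1) and (5) of Lemma 3 therefore prove the claim at time $t$.

Finally, $w=N^{-1}\sum_{t<N}w_t=N^{-1}\sum_tB_tD_t$, where $B_t=\gamma\sum_{j=0}^{N-1-t}(I-\gamma A)^j$. This operator commutes with $A$ and satisfies $0\preceq B_t\preceq A^{-1}$. Orthogonality gives the stated bound. ∎

We record three consequences, writing $\mathbb E_Z$ for integration over a new curve.

- **(W1)** For a new curve, $\mathbb E[\|\ell(w)\|^2|Z]\le4G^2\Lambda/N$.
- **(W2)** If the Hilbert-valued function $Q$ is independent of $w$, then $\mathbb E\|\mathbb E_Z[\bar\ell(w)\otimes Q(Z)]\|^2\le4G^2\,\mathbb E\|Q(Z)\|^2/N$.
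- **(W3)** If also $\mathbb E_Z[Q(Z)|X]=0$, the bound in (W2) gains a factor $C\eta^2$.

For (W1), take $\psi=\kappa$. For (W2) and a scalar $Q$, take $\psi=\mathbb E_Z[Q\kappa]$ and note that
$$\|\psi\|_{A^{-1}}=\sup_{\|\psi'\|_A\le1}\mathbb E_Z[Q\,\bar\ell(\psi')]\le(\mathbb E_ZQ^2)^{1/2}.$$
For (W3), subtract $\psi'(X)$ from $\bar\ell(\psi')$ and use Lemma 3(2).

**Proposition 2.** *Let $\varepsilon=Y-m(X)$, $\varepsilon'=\Phi(Z)-b(X)$ and $\nu=G^4(h^{2\bar\alpha}+\eta^2+\Lambda/N)+1/p$. Then*
$$\begin{aligned}\hat\Theta_1={}&\frac1N\sum_{i\in I_4}\varepsilon_i\otimes\varepsilon_i'-\mathbb E_Z\big[(m_h(\hat X)-m_h(X))\otimes\varepsilon'\big]\\&+O_{\mathbb P}\Big(\epsilon_\alpha\epsilon_\beta+\tau+\delta\|g(Z)-m(X)\|_{L^2}+\sqrt{(\nu+\nu^2)/N}\Big).\end{aligned}$$

**Proof.** Write $\hat m=m_h+u+w$ and $\hat b=b_h+u'+w'$ as in Proposition 1. The pairs $(u,w)$ and $(u',w')$ are independent. Put
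$$\xi=m(X)-\ell(\hat m),\qquad\xi'=\tilde\Phi-\Phi(Z)+b(X)-\ell'(\hat b).$$
Each summand of $\hat\Theta_1$ equals $\varepsilon\otimes\varepsilon'+\Xi$, where $\Xi=\xi\otimes\varepsilon'+\varepsilon\otimes\xi'+\xi\otimes\xi'$.

*Fluctuations.* By Lemma 3 and (W1), $\mathbb E[\|\xi\|^2|Z]\le C\nu+3H(Z)$, where $H(Z)=\mathbb E[\|\ell(u)\|^2|Z]$. Lemma 3(1) gives
$$H(Z)\le C\Lambda\epsilon_\alpha^2,\qquad\mathbb EH(Z)\le CG\epsilon_\alpha^2\le C\nu.$$
The same bounds hold for $\xi'$ with $\epsilon_\beta$. Since $\varepsilon,\xi,\xi'$ are independent given $Z$,
$$\mathbb E\|\Xi\|^2\le C(\nu+\nu^2)+CG\Lambda\epsilon_\alpha^2\epsilon_\beta^2.$$
As $G\Lambda\le N$, the average of the $\Xi_i$ differs from its mean given $(\hat m,\hat b)$ by at most the stated remainder.

*The conditional mean.* Let $\bar\xi,\bar\xi'$ denote conditional means given $(Z,\hat m,\hat b)$. We have $\bar\xi=Q-\bar\ell(w)$ and $\bar\xi'=Q'-\bar\ell(w')$, with $\mathbb E\|Q\|^2\le C\epsilon_\alpha^2$ and $\mathbb E\|Q'\|^2\le C\epsilon_\beta^2$. Apply the Cauchy–Schwarz inequality to $Q\otimes Q'$, and (W1)–(W2) to the other terms:
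$$\mathbb E_Z[\bar\xi\otimes\bar\xi']=O_{\mathbb P}\big(\epsilon_\alpha\epsilon_\beta+\sqrt{\nu/N}\big).$$
Because $\mathbb E[\varepsilon'|X]=0$, functions of $X$ can be subtracted from $\bar\xi$ in the next term. Lemma 3(2)–(3) and (W3) give
$$\mathbb E_Z[\bar\xi\otimes\varepsilon']=-\mathbb E_Z[(m_h(\hat X)-m_h(X))\otimes\varepsilon']+O_{\mathbb P}\big(\tau+\eta\epsilon_\alpha+\eta G/\sqrt N\big).$$
The same argument applies to $\mathbb E[\varepsilon|Z]=g(Z)-m(X)$. Since $\beta\ge1$, $b_h$ has a bounded Lipschitz constant, and so
$$\mathbb E_Z[(g(Z)-m(X))\otimes\bar\xi']=O_{\mathbb P}\big(\delta\|g(Z)-m(X)\|_{L^2}+\tau+\eta\epsilon_\beta+\eta G/\sqrt N\big).$$
The result follows from $\eta\le\min(\epsilon_\alpha,\epsilon_\beta)$. ∎

**Proof of Theorem 1.** If $p<p_0$ or $h>1$, the claimed rate is bounded below, and $\|\Theta\|\le L$ suffices. Otherwise, by symmetry of the folds, it is enough to treat $\hat\Theta_1$.

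In part (1), $h^{\alpha+\beta}\asymp\rho_{n,p}$ and $\delta\le K_0h^{s^*}$. The first term in Proposition 2 is $\Theta+O_{\mathbb P}(n^{-1/2})$. By (S.4), the second is at most
$$C\delta h^{\bar\alpha-1}\le Ch^{s^*+\bar\alpha-1}=Ch^{\alpha+\beta}.$$
Since $h\ge1/p$, (S.5) gives $\tau\le Ch^{\alpha+\beta}$. Also $\delta\le Ch^{\alpha+\beta}$ and $\eta\le Ch^\beta$, so
$$\epsilon_\alpha\epsilon_\beta\le C(h^{\alpha+\beta}+\delta h^{\beta-1}+\tau)\le Ch^{\alpha+\beta}.$$

It remains to bound $\sqrt{(\nu+\nu^2)/N}\le C(1+G^4h^{2\bar\alpha})n^{-1/2}$. Take $\epsilon_0$ small in (S.5), and distinguish three cases.

- If $\alpha=0$, the rate exceeds $n^{-1/2}$ by a power of $n$, which absorbs $G^4$.
- If $\alpha>0$ and $h^{\alpha+\beta}\ge n^{-1/4}$, the same is true.
- If $\alpha>0$ and $h^{\alpha+\beta}<n^{-1/4}$, then $G^4h^{2\bar\alpha}\le C$.

This proves (1). In part (2), $\delta=0$, $\eta=\tau$ and $h^{\alpha+\beta}\asymp n^{-1/2}+\rho^{\rm obs}_{n,p}$, and the same estimates apply. ∎

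**Proof of Theorem 3.** Now $h^{\alpha+\beta}=o(n^{-1/2})$, and $p$ grows at least like a power of $n$. Hence $\tau=o(n^{-1/2})$ and $\nu\to0$. Since $\alpha,\beta>1$, each of
$$\delta h^{\alpha-1},\qquad\delta h^{\beta-1},\qquad(\delta/h)^2\le Cn^{-1+1/(\alpha+\beta)}\log^2n$$
is $o(n^{-1/2})$. The remainder in Proposition 2 is therefore $o_{\mathbb P}(n^{-1/2})$.

As $\alpha>1$, the gradients $\nabla m_h$ are equicontinuous and approach $\nabla m$ uniformly on $|x|\le L$. Thus
$$m_h(\hat X)-m_h(X)=\nabla m(X)(\hat X-X)+o(\delta).$$
The leading term is unchanged by the orthogonal transformation made after Lemma 1. That lemma shows that the second term of Proposition 2 equals $N^{-1}\sum_{i\in I_1}F(Z_i)+o_{\mathbb P}(n^{-1/2})$. Averaging over the rotations of the folds proves (3.1).

Under (3.2), $\mathcal E\otimes\varepsilon'$ and $F(Z)$ are centered, square integrable and uncorrelated. The law of large numbers and the Hilbert space central limit theorem finish the proof. ∎

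## S3. Proof of Theorem 2

We take $Y\in\{-1,1\}$, identified with multiples of a unit vector of $\mathcal Y$. Three standard facts are used.

- The restriction of $\Phi$ to a finite-dimensional subspace is entire.
- If $t\le1$ and the derivatives of orders $j\le\lceil a\rceil$ of a function are $O(t^{a-j})$, its $C^a$ norm is bounded.
- Hölder functions on a box extend to $\mathbb R^d$ with comparable norm, by reflection.

All class constants below are bounded independently of $n$ and $p$, and this determines $L_0$.

**Part (1).** Let $X$ be uniform on $[-1,1]^d$, let $W\in\{-1,1\}$, and put
$$Z=\sum_{k=1}^dX_ke_k+\tfrac14We_{d+1}.\tag{S.8}$$
Whenever $W$ is centered and uncorrelated with $X$, the nonzero eigenvalues are $1/3$, repeated $d$ times, and $1/16$. Thus $X$ is the score vector.

Take $W$ uniform and independent of $X$, and compare $g=0$ with $g=W/(4\sqrt n)$. The $\chi^2$ divergence per subject is $1/(16n)$, so the total variation distance between the samples is below $1/4$. By (2.1), the alternative has $\|\Theta\|\ge c_0n^{-1/2}$.

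**Part (2).** Let $l=\lceil\max(\alpha,\beta)\rceil$. For $k\ge1$, define $H_k$ on $[-1,1]$ by
$$H_k(\cos\theta)=\sin^{2l+1}\theta\,\cos((k+2l+3)\theta),\qquad0\le\theta\le\pi.$$
Each derivative in $x=\cos\theta$ lowers the power of $\sin\theta$ by at most two, so $|H_k^{(j)}|\le Ck^j$ for $j\le l$. Moreover, $H_k(\cos\theta)\sin\theta$ is a cosine polynomial whose frequencies exceed $k$ and whose coefficients have absolute sum at most one. In particular, $H_k$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $k$.

Use (S.8), and put $a_1=\frac12k^{-\alpha}H_k(X_1)$ and $a_2=\frac12k^{-\beta}H_k(X_1)$. Define the laws of $(Y,W)$ by
$$P_0(y,w|X)=\tfrac14(1+ya_1)(1+wa_2),\qquad P_1(y,w|X)=\tfrac14(1+ywa_1a_2).$$
Under both laws $W$ is centered and uncorrelated with $X$, and (T2)–(T4) hold. The first satisfies $\mathcal H_0$. For the second,
$$\Theta(P_1)=\tfrac14k^{-\alpha-\beta}\,\mathbb E_1[H_k(X_1)^2W\Phi(Z)].$$
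By the Riemann–Lebesgue lemma, the expectation tends to $\frac12\mathbb E_1[(1-X_1^2)^{2l+1}W\Phi(Z)]$ as $k\to\infty$. Every term of the sequence and its limit are nonzero by (2.1). Hence $\|\Theta(P_1)\|\ge k^{-\alpha-\beta}/C$ for all $k$.

Consider either standard Gaussian errors or the binary mechanism
$$\mathbb P(U=\pm B|T,Z)=\tfrac12(1\pm Z(T)/B),\qquad B=4+3d.$$
For fixed $(x_2,\dots,x_d,w)$, let $\mathcal L(x_1)$ be the density of the $p$ measurements. Since $P_0-P_1=\frac14(ya_1+wa_2)$, the total variation distance for one subject is at most a constant times the supremum over $(x_2,\dots,x_d,w)$ of
$$\Big\|\int_{-1}^1H_k(x_1)\mathcal L(x_1)\,dx_1\Big\|_{L^1}.\tag{S.9}$$

If $p<\log n$, take the binary mechanism and $k=p$. Then $\mathcal L$ is a polynomial of degree at most $p$ in $x_1$, and (S.9) vanishes.

If $p\ge\log n$, take $k=\lceil6\sqrt{p\log n}\rceil\le8p$. For complex $x_1$ with $|\operatorname{Re}x_1|\le2$, both mechanisms satisfy
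$$\|\mathcal L(x_1)\|_{L^1}\le\exp\big(p(\operatorname{Im}x_1)^2\big).$$
For Gaussian errors this is a direct computation. For binary measurements it follows from $|a+\mathrm ia'|\le a+a'^2$ for $a\ge1/2$.

Shift the integral defining the $j$th Fourier coefficient of $\mathcal L(\cos\theta)$ to $\operatorname{Im}\theta=v:=k/(8p)\le1$. On that line, $|\operatorname{Re}\cos\theta|\le2$ and $|\operatorname{Im}\cos\theta|\le2v$. For $j>k$, the coefficient therefore has $L^1$ norm at most
$$2e^{4pv^2-kv}=2e^{-k^2/(16p)}\le2n^{-2}.$$
Only such coefficients enter (S.9), so the two samples are within total variation distance $C/n$. In both cases $k\asymp\min\{p,\sqrt{p\log n}\}$, which proves (2).

**Part (3).** Put $\delta=n^{-1/2}/4$ and $t=\delta^{1/(1+\beta)}$. Let $\chi$ be a nonzero, even, smooth function with values in $[0,1]$ and support in $[-1/2,1/2]$. Define
$$\varrho(x)=1+\tfrac12\chi(x)\sin(x/t),\qquad m_0(x)=\tfrac12t^\alpha\chi(x)\cos(x/t).$$
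Let $S=(S_1,S_2,S_3)$ lie on the unit sphere, and let $X_2,\dots,X_d$ be uniform on $[-1,1]$, independent of each other and of $S$. Set
$$Z=S_1e_1+\sum_{k=2}^dX_ke_k+\tfrac12S_2e_{d+1},\qquad g(Z)=m_0(S_1).$$
Relative to the uniform law on the sphere, give $S$ the density $\varrho(S_1)$ under $P_0$ and $\varrho(S_1)(1+\delta S_1S_2)$ under $P_1$. The $\chi^2$ divergence per subject is at most $\delta^2$, so even the fully observed samples are within total variation distance $1/4$.

*The scores.* Under both laws, the variances of $S_1$ and $S_2/2$ tend to $1/3$ and $1/12$. Under $P_0$ these variables are uncorrelated, so $S_1$ is a score and $\mathcal H_0$ holds. Under $P_1$, $\operatorname{Cov}(S_1,S_2)=\delta(1/15+o(1))$. The corresponding score is then a constant $1+o(1)$ times $S_1'$, where
$$S_1'=S_1\cos\theta+S_2\sin\theta,\qquad S_2'=-S_1\sin\theta+S_2\cos\theta,\qquad\theta\asymp\delta.$$

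*Membership in $\mathcal P$.* We treat $P_1$; the case of $P_0$ is the same with $\theta=0$ and no factor $1+\delta S_1S_2$. Under the uniform law, $(S_1',S_2')=(x,\sqrt{1-x^2}\cos\vartheta)$ with $x$ and $\vartheta$ independent and uniform. Hence the score density is bounded above and below on a box, and (T2)–(T3) hold.

Under $P_1$, the conditional density of $\vartheta$ given $x$ is proportional to $(1+\upsilon)(1+\delta S_1S_2)$, where
$$\upsilon=\frac{\varrho(x\cos\theta-S_2'\sin\theta)}{\varrho(x\cos\theta)}-1.$$
For large $n$, $\upsilon$ vanishes when $|x|>3/4$. The mean value theorem gives $|\partial_x^j\upsilon|\le C_j\delta t^{-1-j}=C_jt^{\beta-j}$.

In the numerator and denominator of $b$, the terms containing $\upsilon$ therefore have bounded $C^\beta$ norms. The other terms are averages over $\vartheta$ of entire functions, in which odd powers of $\sqrt{1-x^2}$ cancel, so they are smooth up to the boundary. The denominator tends uniformly to one. Thus $\|b\|_{C^\beta}\le C$. Similarly, $m_1(x)=\mathbb E_1[m_0(S_1)|S_1'=x]$ vanishes for $|x|>3/4$ and has derivatives $O(t^{\alpha-j})$. This proves (T4).

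*Separation.* We have $\mathbb E_1[S_2'|S_1']=O(\delta/t)$ and $\delta/t\to0$. Taylor's formula gives, uniformly on the sphere,
$$m_0(S_1)-m_1(S_1')=-\theta S_2m_0'(S_1)+o(\delta t^{\alpha-1}).$$
Also,
$$m_0'(x)\varrho(x)=-\tfrac12t^{\alpha-1}\chi(x)\sin(x/t)\big(1+\tfrac12\chi(x)\sin(x/t)\big)+O(t^\alpha).$$
By the Riemann–Lebesgue lemma,
$$\frac{\Theta(P_1)}{\theta t^{\alpha-1}}\longrightarrow\tfrac18\,\mathbb E[S_2\chi(S_1)^2\Phi(Z)],$$
with $S$ uniform in the last expectation. The limit is nonzero by (2.1), and $\theta t^{\alpha-1}\asymp\delta^{(\alpha+\beta)/(1+\beta)}\asymp\rho^{\rm eig}_n$. ∎

## S4. Proof of Theorem 4

The growth condition on $p$ also holds with $n'$ in place of $n$. Under the null or (3.2), expansion (3.1) therefore applies to each group, and its drift vanishes because $n'/n\to0$. The group statistics are i.i.d. and converge in law to $\|\mathcal N\|^2$. Their number tends to infinity, so their empirical distribution function converges pointwise in probability.

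The law of $\|\mathcal N\|^2$ is that of a nonzero weighted sum of independent chi-squared variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$. The empirical quantile thus converges to $Q_0$, and Theorem 3 gives the limits in (1) and (2).

If $\tilde g(Z)\ne0$, the shift is nonzero by (2.1). In an eigenbasis of the covariance of $\mathcal N$, shifting a coordinate makes its square stochastically larger, strictly so for a nonzero shift. This gives the strict inequality in (2).

Under a fixed alternative, Proposition 2 shows that $\hat\Theta$ and $\hat\Theta^{(1)}$ both converge in probability to $\Theta\ne0$. The statistic is then $n(\|\Theta\|^2+o_{\mathbb P}(1))$, while the critical value is $O_{\mathbb P}(n')$. This proves (3). ∎
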